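# Spin-Lock Analysis of Parallel Real-Time Tasks beyond Job Counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Response-time bounds for parallel tasks with spin locks under federated scheduling let every competing job that overlaps the analyzed job contribute to its blocking. Yet a job that comes and goes while the analyzed job is held up at a different lock adds no delay. We turn this observation into a bound for constrained-deadline DAG tasks with non-nested unordered, FIFO-ordered or priority-ordered spin locks. The bound uses the same parameters as the bounds of Jiang, Guan, Du, Liu and Yi and never exceeds them. On explicit task sets with $m$ processors it is smaller by a factor $\Omega(m)$. It also accepts task sets for which every analysis based on job counting needs $\Omega(\log m)$ times faster processors. We prove a converse when the analyzed task has at least two processors, its competitors have implicit deadlines, and one critical section (in FIFO-order, one full queue) fits within those deadlines. Actual schedules then come arbitrarily close to the bound once request counts are multiplied by an absolute constant and the competitors' graphs, which the bound does not use, are chosen suitably.

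## 1 Introduction

A parallel real-time task that shares data with other tasks may have to wait for locks, and a schedulability test must bound this waiting. Under federated scheduling [3] each task owns its processors, so locks are the only way in which tasks delay each other.

Dinh et al. [2] analyzed spin locks in this setting. Jiang et al. [1] sharpened that analysis by identifying the spinning that can postpone the completion of a job, and obtained one response-time bound for each of three request serving orders. Later work introduced individual request lengths and linear optimization [5] and treated global scheduling [6].

The bounds of [1], [2] use the period of a competing task only to count its jobs in a time window. This overlooks an interaction between locks. A long wait for one lock enlarges the window, and so raises the number of jobs counted for every other lock. Most of these additional jobs finish before the long wait ends.

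In this paper we remove this pessimism. When we count the jobs of a task with period $T_j$ and deadline $D_j$, a wait for another lock contributes at most $T_j+D_j$ to the window, however long it lasts. We extend this rule to parallel jobs by extracting one sequence of disjoint waits for each processor and averaging. The resulting bound (Theorem 1) dominates Theorems 1–3 of [1] under the same assumptions (Corollary 1).

We evaluate the bound analytically. Theorem 2 shows that its advantage over job-counting analyses is unbounded in all three orders. Theorem 3 limits any further improvement from the same information. Under the conditions stated in the abstract, no safe bound, evaluated with 104 times as many requests, can be smaller than ours.

## 2 Preliminary

### 2.1 Task Model

We use the model of [1]. A periodic task $\tau_i$ has period $T_i$, an arbitrary release offset, and relative deadline $D_i\le T_i$. The deadline is *implicit* if $D_i=T_i$. Each job executes a directed acyclic graph (DAG) with one head and one tail vertex, whose total worst-case execution time (WCET) is at most $\mathcal C_i$ and whose longest path has length at most $\mathcal L_i$. A task is *heavy* if $\mathcal C_i>D_i$.

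A vertex is *eligible* when its predecessors have finished. A job $J$ is *active* from its release until the time $f(J)$ at which all its work is done.

### 2.2 Resource and Lock Model

A job of $\tau_i$ issues at most $N_{i,q}$ requests for resource $\ell_q$. Each holds the lock for a positive time of at most $L_{i,q}\le\mathcal L_i$. Holding time is part of the WCET, and spinning time is not. Requests are not nested, and each lies within one vertex.

A request is *live* from its issue until it releases the lock. It occupies one processor non-preemptively throughout this *lifetime*. A lock is never free while a request waits for it.

Requests are served in arbitrary order (*unordered*), in FIFO-order, or according to distinct task priorities (*priority-order*). Simultaneous requests may enter a FIFO queue in any order. A request issued at the instant a lock is released competes for it.

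### 2.3 Scheduling Model

Task $\tau_i$ runs on $m_i$ dedicated processors, with $\sum_i m_i\le m$, under any work-conserving scheduler. Its jobs run in release order. A processor is *busy* if it executes or spins. We write $R_i$ for the worst-case response time. Without locks, $R_i$ is at most Graham's bound [4],
$$g_i=\frac{\mathcal C_i+(m_i-1)\mathcal L_i}{m_i}.$$

When $\tau_i$ is under analysis, $q$ and $r$ range over the resources it uses. A *pair* $(j,q)$ has $j\ne i$ and $N_{j,q}\ge1$. We use the following abbreviations.

| Notation | Meaning |
|---|---|
| $N_q,\ L_q$ | $N_{i,q},\ L_{i,q}$ |
| $\sigma_j$ | $T_j+D_j$ |
| $\eta_j(t)$ | $\lceil (t+D_j)/T_j\rceil$ |
| $\mu_{j,q}$ | $\min\{m_j,N_{j,q}\}$ |
| $y_q(x)$ | $x+(N_q-x)/m_i$ |
| $hp,\ lp$ | tasks of higher and lower priority than $\tau_i$ |

### 2.4 Remark

As in [1], all workload parameters are upper limits. Execution times, and the number, positions and lengths of requests, may vary between jobs. The bound for $\tau_i$ uses no graph structure. About another task $\tau_j$ it uses only $T_j,D_j,m_j,N_{j,q},L_{j,q}$ and the fact that $\tau_j$ has not yet missed a deadline.

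## 3 Discussion of Existing Techniques

In our notation, Theorem 1 of [1] bounds $R_i$ for unordered locks by
$$g_i+\Big(1-\frac1{m_i}\Big)\sum_qN_qL_q+\sum_{(j,q)}\eta_j(D_i)N_{j,q}L_{j,q}.\tag{1}$$
Theorems 2 and 3 of [1] have the form
$$g_i+\sum_q\max_{1\le x\le N_q}\big\{(N_q-y_q(x))L_q+\Phi_q(y_q(x))\big\}.\tag{2}$$
Their maxima also include a term for $x=0$, which cannot lower them. In FIFO-order,
$$\Phi_q(y)=\sum_{j\ne i}\min\{\eta_j(D_i)N_{j,q},\,y\,m_j\}L_{j,q},$$
and in priority-order,
$$\Phi_q(y)=y\max_{j\in lp}L_{j,q}+\sum_{j\in hp}\min\{\eta_j(D_i),\,y\Delta_{j,q}\}N_{j,q}L_{j,q}.$$
Here $\Delta_{j,q}$ bounds the number of jobs of $\tau_j$ that can delay one request of $\tau_i$. We take it as an input from [1], [2], where it does not depend on the processor counts of other tasks. We need it only for Corollary 1.

The following definition captures what these bounds have in common.

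**Definition 1 (Job-Counting Analysis).** An analysis is *job-counting* if, for $t\le D_i$, it certifies $R_i\le t$ only when this also holds in the following relaxed setting. Each other task $\tau_j$ may issue $\lceil t/T_j\rceil N_{j,q}$ requests for each $\ell_q$ at arbitrary times, and each request of $\tau_i$ is delayed by at most one of them.

The definition covers every analysis that uses periods only to limit the number of competing requests in the whole window and in a single wait. This includes (1) and (2).

For example, let $\tau_i$ share $\ell_1$ with $\tau_1$ and $\ell_2$ with $\tau_2$. Each competing job issues one request, and
$$T_1=D_1=2,\quad L_{1,1}=1,\qquad T_2=D_2=200,\quad L_{2,2}=100.$$
Suppose that $\tau_i$ may issue at least $D_i$ very short requests for each lock, and that $g_i+\sum_qN_qL_q\le1000$. Each competitor is charged at least $t/2$ in a window of length $t$. A job-counting analysis therefore rejects $\tau_i$, however large $D_i$ is.

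In reality, half of the jobs of $\tau_1$ run during critical sections of $\tau_2$, and the two delays overlap. In Section 5.4 we obtain a bound below $4609$ in FIFO-order, independently of $D_i$.

## 4 Preparation

Fix a job $J$ of $\tau_i$ released at time $0$, and a finite time $e$ with $0<e\le f(J)$. All lemmas of Sections 4 and 5 assume the following.

**(A)** Earlier jobs of $\tau_i$ have finished by time $0$, and during $[0,e)$ no job of another task is active at or after its deadline.

We consider only those requests of $J$ that are issued before $e$.

**Definition 2 (Key Path, after [1]).** Start with a vertex that is eligible and unfinished immediately before $e$. Repeatedly prepend the predecessor that finished last, until the head is reached. The result is the *key path*, and its requests are *key requests*.

At each time in $[0,e)$ exactly one vertex of this path, the *key vertex*, is eligible and unfinished. If it is not on a processor, all $m_i$ processors are busy.

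**Definition 3 (Segments).** For a processor $\pi$ of $\tau_i$, take the lifetimes of all key requests and of all requests issued on $\pi$, intersected with $[0,e)$. Delete, one at a time, any interval contained in another remaining interval. Sort the rest by left endpoint, and remove from each the part covered by the preceding one. The resulting intervals are the *segments* of $\pi$. A *$q$-segment* comes from a request for $\ell_q$.

After the deletions, right endpoints increase with left endpoints. Hence the segments are nonempty and disjoint, and their union is that of the original intervals. Each segment ends when its request releases the lock, or at $e$.

A request of another task is a *blocker* of a $q$-segment if it holds $\ell_q$ at some time in that segment. The *profile* of $\pi$ consists of:

- $z$, the time in $[0,e)$ outside all segments;
- $k_q$, the number of $q$-segments;
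- $o_q$, the time within $q$-segments during which $J$ holds $\ell_q$;
- $p_{j,q}$, the number of requests of $\tau_j$ that are blockers of $q$-segments.

For any profile, put $o=\sum_qo_q$ and
$$W_q=o_q+\sum_{j\ne i}p_{j,q}L_{j,q},\qquad
\psi_q(\sigma)=\min\Big\{k_q\sigma,\ o_q+\sum_{j\ne i}p_{j,q}\min\{L_{j,q},\sigma\}\Big\}.$$

**Lemma 1.** *For every processor and every $\sigma>0$, the $q$-segments $I$ satisfy*
$$\sum_I|I|\le W_q,\qquad\sum_I\min\{|I|,\sigma\}\le\psi_q(\sigma).$$
*In particular, $e\le z+\sum_qW_q$.*

*Proof.* Throughout a $q$-segment $I$, the lock is held by $J$ or by a blocker of $I$. A blocker releases the lock before the request of $I$ obtains it, so it is not a blocker of a later segment. Thus $|I|$ is at most the holding time of $J$ in $I$ plus the lengths of the blockers of $I$, and no blocker is counted twice. Summing gives the first inequality. The second follows because $\min\{\cdot,\sigma\}$ is nondecreasing, subadditive and at most $\sigma$. ∎

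A bar denotes the average over the $m_i$ processors. Inequality (3) below adapts the intra-task accounting of [1] to segments.

**Lemma 2.** *There are integers $x_q\in[1,N_q]$ such that $\bar k_q\le y_q(x_q)$ and*
$$\bar z+\bar o\le g_i+\sum_q\big(N_q-y_q(x_q)\big)L_q,\tag{3}$$
$$\bar z+\bar o\le\mathcal C_i,\qquad \bar z+\bar o/m_i\le g_i,\tag{4}$$
$$\bar o_q\le N_qL_q.\tag{5}$$
*If $e<f(J)$, the inequalities in (3) and (4) are strict.*

*Proof.* Let $x_q$ be the number of key requests for $\ell_q$, or $1$ if there are none. Every other request yields a segment for at most one processor, and $y_q$ is nondecreasing. Hence $\bar k_q\le y_q(x_q)$. Inequality (5) is immediate.

Let $w\le\mathcal C_i$ be the work done by $J$ before $e$. Call a processor *clear* at time $s$ if $s$ contributes to its value of $z+o$. Let $c(s)$ count the clear processors and $a(s)$ the executing processors, so that $\int_0^ea=w$.

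1. Suppose that the key vertex executes, or spins for a lock held by $J$. Then $a(s)\ge1$, so $c(s)\le a(s)+m_i-1$. Charge $m_i-1$ to the key path if the key vertex executes, and otherwise to the request holding that lock.

2. Otherwise, let $\pi$ be clear. If $s$ lies in no segment of $\pi$, neither the key vertex nor $\pi$ has a live request. The key vertex is then off the processors, so $\pi$ is busy and executes. If $s$ lies in a segment, the request of that segment is live and $J$ holds its lock. It is not a key request, as we are not in case 1, so it is on $\pi$. In both situations, $\pi$ executes or spins for a lock held by $J$. Charge each such spinning processor to the request holding that lock.

In both cases $c(s)$ is at most $a(s)$ plus the charges. The key path receives at most $(m_i-1)\mathcal L_i$ in total, and a request for $\ell_q$ receives at most $(m_i-1)L_q$.

A charged request is not a key request, and another request of $J$ waits behind it. So at most $N_q-x_q$ requests for $\ell_q$ are charged, also when there is no key request. Integrating gives
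$$m_i(\bar z+\bar o)\le w+(m_i-1)\mathcal L_i+(m_i-1)\sum_q(N_q-x_q)L_q,$$
which implies (3). Moreover, $c(s)>0$ implies $a(s)\ge1$ in both cases, so $\bar z+\bar o\le w$.

Let $h$ be the part of $w$ done in critical sections, so that $\bar o\le h$. If $s$ lies in no segment of $\pi$, then the key vertex or $\pi$ executes outside a critical section. The number of such processors $\pi$ is therefore at most the number executing outside critical sections, plus $m_i-1$ when the key vertex executes. Hence
$$m_i\bar z\le w-h+(m_i-1)\mathcal L_i,$$
which completes (4). Finally, $e<f(J)$ implies $w<\mathcal C_i$, which gives strictness. ∎

## 5 Blocking Analysis

We now bound $p_{j,q}$ in the profile of a fixed processor. The next lemma is the source of the improvement.

**Lemma 3.** *Let $K\subseteq[0,e)$ and $K^+=\bigcup_{s\in K}(s-D_j,\,s+T_j)$. At most $|K^+|/T_j$ jobs of $\tau_j$ are active at some time in $K$. If $\mathcal S$ is a set of segments whose interiors avoid $K$, then*
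$$|K^+|\le\sigma_j+z+\sum_{I\in\mathcal S}\min\{|I|,\sigma_j\}+\sum_{I\notin\mathcal S}|I|.$$

*Proof.* If a job released at $\rho$ is active at $s\in K$, then $\rho\le s<\rho+D_j$ by (A). Thus $[\rho,\rho+T_j)\subseteq K^+$. These intervals are disjoint for different jobs, which proves the first claim.

The set $K^+$ lies in $(-D_j,e+T_j)$, an interval of length $\sigma_j+z+\sum_I|I|$. If $I=[a,b)\in\mathcal S$ is longer than $\sigma_j$, then $K^+$ misses $[a+T_j,\,b-D_j]\subseteq I$, which has length $|I|-\sigma_j$. Subtracting these lengths proves the second claim. ∎

### 5.1 Unordered

**Lemma 4.** *In any serving order, for every pair $(j,q)$ and every $t\ge e$,*
$$p_{j,q}\le\eta_j(t)N_{j,q},\tag{6}$$
$$T_jp_{j,q}\le N_{j,q}\Big(W_q+\min\Big\{k_q\sigma_j,\ \sigma_j+z+\sum_{r\ne q}\psi_r(\sigma_j)\Big\}\Big).\tag{7}$$

*Proof.* Every blocker belongs to a job released in $(-D_j,t)$, which gives (6).

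Let $K$ be the union of the $q$-segments. Every blocker belongs to a job that is active at a time in $K$, so $T_jp_{j,q}\le N_{j,q}|K^+|$ by Lemma 3. The set $K$ consists of $k_q$ intervals of total length at most $W_q$, so $|K^+|\le W_q+k_q\sigma_j$. For the other bound, let $\mathcal S$ consist of the segments of all other resources and apply Lemmas 3 and 1. ∎

### 5.2 FIFO-Order

**Lemma 5.** *In FIFO-order, for every pair $(j,q)$,*
$$p_{j,q}\le k_q\mu_{j,q},\tag{8}$$
$$T_jp_{j,q}\le N_{j,q}\Big(\sigma_j+z+\sum_r\psi_r(\sigma_j)\Big).\tag{9}$$

*Proof.* A blocker of a segment was issued no later than the request of that segment. It is therefore live at the left endpoint of the segment. By (A), at most one job of $\tau_j$ is active at that instant, and it has at most $\mu_{j,q}$ live requests for $\ell_q$. This gives (8).

For (9), let $K$ be the set of left endpoints of the $q$-segments, and let $\mathcal S$ contain all segments. Then apply Lemmas 3 and 1. ∎

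### 5.3 Priority-Order

**Lemma 6.** *In priority-order, (9) holds for all $j\in lp$, and*
$$\sum_{j\in lp}p_{j,q}\le k_q,\qquad p_{j,q}\le k_q\Delta_{j,q}N_{j,q}\quad(j\in hp).\tag{10}$$

*Proof.* No lower-priority request obtains a lock while a request of $J$ waits for it. Each segment thus has at most one lower-priority blocker, and that blocker is live at the left endpoint. This gives the first part of (10), and (9) follows as in Lemma 5. The second part follows from the definition of $\Delta_{j,q}$. ∎

### 5.4 Response-Time Bound

**Definition 4.** For $t>0$, let $\widehat R_i(t)$ be the maximum of
$$z+\sum_qW_q$$
over real numbers $z,o_q,p_{j,q}\ge0$ and integers $x_q\in[1,N_q]$, with $k_q=y_q(x_q)$. The constraints are:

- in every order, (3)–(5) without bars, (6) and (7);
- in FIFO-order, also (8) and (9);
- in priority-order, also (10), and (9) for $j\in lp$.

Let $\widehat R_i^{\rm LP}(t)\ge\widehat R_i(t)$ be the maximum when the $x_q$ may be real.

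**Theorem 1.** *In each of the three orders, if $\widehat R_i(D_i)\le D_i$ for every task, then all deadlines are met and*
$$R_i\le\widehat R_i(t)\qquad\text{for every }t>0\text{ with }\widehat R_i(t)\le t.$$
*For a single job $J$ released at time $0$, the conclusion $f(J)\le\widehat R_i(t)$ needs only $\widehat R_i(t)\le t$ and (A) for $e=\min\{t,f(J)\}$.*

*Proof.* We prove the last statement first. By Lemmas 4–6, the profile of every processor satisfies the applicable inequalities among (6)–(10). Their left sides are linear in the profile, and their right sides are concave and nondecreasing. By Jensen's inequality they hold for the average profile. They remain true when $\bar k_q$ is raised to $y_q(x_q)$.

Together with Lemma 2, this gives a feasible solution. Its value is at least $e$ by Lemma 1.

If $f(J)>t$, then $e=t$ and the inequalities in (3) and (4) are strict. We can then increase $z$ slightly without violating any constraint. This gives $\widehat R_i(t)>t$, a contradiction. Hence $f(J)=e\le\widehat R_i(t)$.

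Now suppose that a deadline is missed, and let $J$ be a job with the earliest missed deadline. Then (A) holds for $e=D_i$, and the statement just proved shows that $J$ meets its deadline. So no deadline is missed, and (A) holds for all jobs. ∎

**Corollary 1.** *In each order, $\widehat R_i(D_i)$ is at most the corresponding bound of [1].*

*Proof.* The objective equals $z+o+\sum_{(j,q)}p_{j,q}L_{j,q}$. For unordered locks, (3) and (6) bound it by (1). In the other orders, (6) together with (8) or (10) gives $\sum_jp_{j,q}L_{j,q}\le\Phi_q(y_q(x_q))$. Adding (3) bounds the objective by (2). ∎

Every minimum involving variables occurs on the right side of a constraint with a positive sign. It can be replaced by a new variable that is at most each of its arguments. Thus $\widehat R_i^{\rm LP}(t)$ is the value of a linear program of polynomial size. To avoid integer variables and keep Corollary 1, one can use the smaller of $\widehat R_i^{\rm LP}(D_i)$ and the bound of [1].

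In the example of Section 3, inequality (3) gives $z+o\le1000$. Then (9) gives
$$p_{1,1}\le1004+4p_{2,2},\qquad100p_{2,2}\le1400+p_{1,1}.$$
Hence $p_{2,2}\le2404/96$, and $\widehat R_i(t)\le2004+104p_{2,2}<4609$ for every $t$.

### 5.5 Processor Partitioning

We use the incremental scheme of [1].

**Algorithm 1.** Processor partitioning.

1. Set $m_i=1$ for every task.
2. If $\sum_im_i>m$, return *unschedulable*.
3. If $\widehat R_i(D_i)\le D_i$ for every task, return the allocation.
4. Increase $m_i$ by one for some task that fails this test, and go to step 2.

**Corollary 2.** *If some allocation of at most $m$ processors passes the test of Theorem 1, then Algorithm 1 returns the componentwise smallest such allocation.*

*Proof.* For $j\ne i$, the value $m_j$ occurs only in (8), so $\widehat R_i$ is nondecreasing in $m_j$. Let $(m_j^*)$ pass the test, and suppose that currently $m_j\le m_j^*$ for all $j$. A task with $m_i=m_i^*$ then passes and is not incremented. The inequalities are therefore preserved until the algorithm returns in step 3. ∎

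## 6 Evaluations

We compare the bound first with job-counting analyses and then with actual schedules. Both comparisons are analytical, and we make no claim about average acceptance ratios.

### 6.1 Comparison with Job-Counting Analyses

**Theorem 2.** *For all integers $\kappa\ge1$ and $M\ge12\cdot5^\kappa$, there is a set of $5\kappa+1$ heavy implicit-deadline tasks, including a task $\tau_0$ with $D_0=M$, for which the following holds in each order and for any priorities.*

1. *Theorem 1 accepts the set on $M+40\kappa$ processors, with $\widehat R_0^{\rm LP}(D_0)\le12\cdot5^\kappa$.*
2. *No job-counting analysis certifies that $\tau_0$ meets its deadline, for any allocation. This remains true if the processors are $\kappa$ times faster, or if instead all request counts are divided by $\kappa$.*

*Proof.* Put $n=5\kappa$ and $b=16\kappa\cdot5^\kappa$. For $1\le j\le n$, task $\tau_j$ uses only $\ell_j$ and has
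$$T_j=b^{\,j-n},\quad\mathcal C_j=2T_j,\quad\mathcal L_j=\frac{T_j}4,\quad N_{j,j}=\kappa,\quad L_{j,j}=\frac{T_j}{4\kappa},\quad m_j=8.$$
Task $\tau_0$ uses all $n$ resources and has
$$T_0=M,\quad\mathcal C_0=2M,\quad\mathcal L_0=1,\quad N_{0,j}=\frac{\kappa M}{T_j},\quad L_{0,j}=\frac{T_j}{8N_{0,j}},\quad m_0=M.$$

For $j\ge1$ we have $g_j\le T_j/2$. Constraints (3) and (6) each add at most $T_j/4$, so $\tau_j$ passes the test.

For $\tau_0$, take a feasible solution of the linear program and put
$$X_j=p_{j,j}L_{j,j},\qquad A_j=2+z+o+\sum_{r\le j}X_r,\qquad\gamma=\frac{8\kappa A_n}{b}.$$
Since $g_0<3$ and $\sum_jN_{0,j}L_{0,j}<1$, inequality (3) gives $A_0\le6$.

For $r<j$ we use $\psi_r(2T_j)\le o_r+X_r$. For $r>j$ we use
$$\psi_r(2T_j)\le o_r+2T_jp_{r,r}\le o_r+8\kappa X_r/b.$$
Dividing (7) by $\kappa$ now gives $4X_j\le A_j+\gamma$. As $X_j=A_j-A_{j-1}$, this is equivalent to
$$A_j+\gamma\le\tfrac43(A_{j-1}+\gamma).$$
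Since $(4/3)^5<5$, we get $A_n\le5^\kappa(6+\gamma)=6\cdot5^\kappa+A_n/2$. The objective is less than $A_n\le12\cdot5^\kappa$, which proves the first claim.

For the second claim, let $t\le M$. All requests of $\tau_0$ fit into one vertex, where they are issued one after another. In the relaxed setting of Definition 1, for each $j$, we can make $\kappa\lceil t/T_j\rceil\le N_{0,j}$ of them wait for a time arbitrarily close to $L_{j,j}$. These lengths sum to at least $nt/4=5\kappa t/4$. After either modification in the statement they still sum to at least $5t/4>t$. ∎

For $\kappa=1$, our bound is at most $60$, while those of [1] exceed $M=m-40$. For $M=12\cdot5^\kappa$, job-counting analyses need a speedup greater than $\kappa=\Omega(\log m)$.

### 6.2 Comparison with Actual Schedules

To turn a solution of the linear program into a schedule, we must spread its critical sections evenly with respect to all periods at once. The next lemma does so by iterating the classical two-coloring argument for two permutations (see [16]).

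**Lemma 7.** *Given a finite list of items with lengths $d\ge0$, let $\Lambda(T)=\sum\min\{d,T\}$. The items have an ordering with the following property. Suppose that they are run one after another in this order, each taking at least its length. Then for every $T$ with $\Lambda(T)>0$ and every set $A$ of items consecutive in the given list, any time interval $[s,s+T)$ meets at most*
$$4+\frac{8|A|\,T}{\Lambda(T)}$$
*items of $A$.*

*Proof.* Append items of length zero until the number of items is a power of two. Form a second list by sorting the items by nonincreasing length. In each list, pair the first item with the second, the third with the fourth, and so on.

The union of two perfect matchings is bipartite, so some two-coloring splits every pair. Place one color class before the other, and repeat within each class using the induced lists. By induction, for every power of two $B$ up to the number of items, the ordering consists of $B$ consecutive *parts* with the following property. When either list is cut into blocks of $B$ items, every part contains exactly one item of every block.

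The claim is trivial if $\Lambda(T)<2T$. Otherwise choose a power of two $B$ with
$$\frac{\Lambda(T)}{4T}<B\le\frac{\Lambda(T)}{2T}.$$
Truncate all lengths at $T$. In the sorted list, each item is at least as long as the average of the next block. Hence each part has length at least $(\Lambda(T)-BT)/B\ge T$, and $[s,s+T)$ meets at most two parts. The set $A$ meets at most $|A|/B+2$ blocks of the given list, so each part contains at most that many of its items. ∎

We need one condition on the parameters.

**(H)** For every pair $(j,q)$ and every task $\tau_l$, we have $L_{l,q}\le D_j$. In FIFO-order, also $\sum_{l\ne i}\mu_{l,q}L_{l,q}\le D_j$.

It says that one critical section, or one full FIFO queue, fits within the deadline of each competing user of the lock.

**Theorem 3.** *Suppose that $m_i\ge2$, that $D_j=T_j$ for every pair $(j,q)$, and that (H) holds. For each order and all $t,\varepsilon>0$, there are periodic DAG tasks and a schedule with the following properties.*

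1. *All periods, deadlines, processor counts and limits $L_{l,q}$ are as given, and so are $\mathcal C_i$ and $\mathcal L_i$. The values $\mathcal C_j,\mathcal L_j$ for $j\ne i$ are chosen by the construction.*
2. *A job of $\tau_i$ issues at most $8N_{i,q}$ requests for $\ell_q$. A job of another task $\tau_j$ issues at most $104N_{j,q}$.*
3. *All jobs of the other tasks meet their deadlines.*
4. *The first job of $\tau_i$ has response time at least $\widehat R_i^{\rm LP}(t)-\varepsilon$.*

*Proof.* Take an optimal solution of the linear program, and multiply $z$, all $o_q$ and all $p_{j,q}$ by a factor slightly below $1$. Its value remains at least $\widehat R_i^{\rm LP}(t)-\varepsilon$. It stays feasible by concavity, and (4) becomes strict.

We do not use (3), so we may raise every $k_q$ to $N_q$. Put $\Psi(\sigma)=z+\sum_q\psi_q(\sigma)$, and note that $\Psi(a\sigma)\le a\Psi(\sigma)$ for $a\ge1$.

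*Step 1: Rounding.* Let $P_{j,q}=\lceil p_{j,q}\rceil$, except for lower-priority tasks in priority-order. For each $q$, sort those tasks by nonincreasing $L_{j,q}$. Choose their integers $P_{j,q}$ so that each prefix sum is the ceiling of the corresponding prefix sum of the $p_{j,q}$. By (10), these integers sum to at most $N_q$.

In all cases $P_{j,q}\le\lceil p_{j,q}\rceil$. Summation by parts gives
$$\sum_jP_{j,q}\min\{L_{j,q},\sigma\}\ge\sum_jp_{j,q}\min\{L_{j,q},\sigma\}\qquad(0<\sigma\le\infty).\tag{11}$$

Create $P_{j,q}$ *pieces* of length $L_{j,q}$ for each pair. List the pieces of $\ell_q$ by nonincreasing length, keeping those of each task together, and deal them cyclically into $N_q$ *bundles*. When a nonincreasing sequence of nonnegative numbers is dealt in this way, the resulting sums differ by at most its first term.

*Step 2: Ordering.* We use three kinds of items:

- the bundles, each as long as its pieces together;
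- for each $q$, $2N_q$ *own items* of length $o_q/(2N_q)\le L_q/2$;
- *free items* of total length $z/2$, none longer than the shortest period.

For every period $T$ we claim that
$$\Lambda(T)\ge\Psi(T)/2.\tag{12}$$
Truncate the pieces of $\ell_q$ at $T$, and let $V$ be their total truncated length. The truncated sums of the bundles differ by at most $T$, so they are all at least $T$ or all less than $2T$. In either case the bundles contribute at least $\frac12\min\{N_qT,V\}$ to $\Lambda(T)$. The own items contribute at least $\min\{N_qT,o_q\}$. By (11), the two contributions sum to at least $\psi_q(T)/2$. The free items contribute $z/2$, which proves (12).

List all items so that the bundles of each resource are consecutive and in dealing order, and order them by Lemma 7. Within each bundle, list the pieces with those of each task together, and order them by Lemma 7 too. Finally, append one more free item, of length $z/2$.

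*Step 3: The job of $\tau_i$.* Since (4) is strict, there is $\alpha\in[0,1]$ with
$$\alpha z<\mathcal L_i,\qquad\alpha z+m_i(1-\alpha)z+o<\mathcal C_i.\tag{13}$$
Take $\alpha=1$ if $z<\mathcal L_i$, and $\alpha$ slightly below $\mathcal L_i/z$ otherwise.

Let $\delta>0$ be small. A *probe* for $\ell_q$ is a vertex that computes for time $\delta$, requests $\ell_q$, and holds it for time $\delta$. The DAG is a chain with one component for each item of positive length $d$.

- A free item becomes a vertex of WCET $\alpha d$, followed by parallel vertices of WCET at most $\delta$ each and $m_i(1-\alpha)d$ in total. This takes at least time $d$.
- An own item becomes a probe and a vertex $u$ that become eligible together. The vertex $u$ is a critical section of $\ell_q$ of length $d$, and its only successor is the tail. The chain continues from the probe. As $m_i\ge2$, both start at once and $u$ obtains the lock first, so this takes at least time $d$.
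- A bundle becomes a sequence of probes, specified in Step 4.

The total WCET is $\alpha z+m_i(1-\alpha)z+o+O(\delta)$. A path along the chain has length at most $\alpha z+O(\delta)$. A path through a vertex $u$ avoids the last free item, so its length is at most $\alpha z/2+L_q/2+O(\delta)$. By (13), the limits $\mathcal C_i$ and $\mathcal L_i$ are respected for small $\delta$.

*Step 4: The competing jobs.* All tasks start at time $0$. Task $\tau_j$ consists of $m_j$ parallel vertices of WCET $D_j$, with a dummy head and tail. In each job these vertices compute until the requests prescribed below are due, and finish after their last request.

Call a task *overtaking* if the lock is unordered, or if the task is in $hp$ in priority-order. In a bundle, each maximal run of pieces of overtaking tasks gets one probe. The first piece is requested when the probe starts, and each further piece when the previous one ends. If a piece reaches the deadline of its job, the next job continues it with a new request. All these requests are granted at once, ahead of the probe. The probe therefore lasts at least as long as the run.

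The remaining pieces form *batches*. A batch is a whole bundle in FIFO-order, and a single lower-priority piece in priority-order. Each batch gets two consecutive probes. At the start of each probe, the current jobs issue one request for every piece of the batch, and these are served ahead of the probe. In FIFO-order, (8) ensures that a bundle has at most $m_j$ pieces of $\tau_j$, so they can be requested simultaneously. A request that would end after the deadline of its job is shortened to end there, and is not issued if nothing remains.

If a task $\tau_j$ is cut short in both probes, the two probes span two of its deadlines. They then last at least $T_j$, which by (H) is at least the length of the batch. Otherwise every piece is served in full during one of the probes, and again they last at least as long as the batch.

All competing jobs meet their deadlines, and every item takes at least its length. By (11), the response time is at least $z+\sum_qW_q$. This proves properties 1, 3 and 4.

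*Step 5: Counting requests.* For each $\ell_q$ there are at most $N_q$ batches and at most $2N_q$ runs, and the own items use at most $4N_q$ requests. So the job of $\tau_i$ issues at most $8N_q$ requests.

Fix a pair $(j,q)$ and one period of $\tau_j$. Write $T=T_j$, $N=N_{j,q}$, $p=p_{j,q}$, $P=P_{j,q}$ and $\Lambda=\Lambda(T)$, and recall that $\sigma_j=2T$. A piece that meets this period causes at most one request of its job if $\tau_j$ is overtaking, and at most two otherwise. There are three cases.

(a) *The task is not overtaking.* By (8) or (10), $P\le N_qN$. By (9) and (12), $P\le N(3+4\Lambda/T)$.

(b) *The task is overtaking and $W_q\le3N_qT$.* By (H), $W_q=\psi_q(3T)$. Thus (7) gives $P\le5N_qN$ and $p\le N(2+\Psi(3T)/T)$. By (12), $P\le N(3+6\Lambda/T)$.

In these two cases,
$$P\le aN_qN,\qquad P\le N(3+b\Lambda/T),$$
with $(a,b)=(1,4)$ and $(5,6)$ respectively. If $\Lambda<2T$, then $P\le15N$, which suffices. Otherwise, the pieces of $\tau_j$ were dealt in at most $aN+1$ passes, each giving one piece to each of some consecutive bundles. Apply Lemma 7 to each pass. The bundles that meet the period contain at most
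$$4(aN+1)+8PT/\Lambda\le(4a+8b+16)N$$
pieces of $\tau_j$. This gives at most $2\cdot52N$ requests in case (a), and at most $84N$ in case (b).

(c) *The task is overtaking and $W_q>3N_qT$.* By (5) and (H), $o_q\le N_qT$, so $X=W_q-o_q>2N_qT$. By (7),
$$p\le\frac{N(X+3N_qT)}{T}\le\frac{5NX}{2T}.$$
All pieces of $\ell_q$ have length at most $T$, so every bundle of $\ell_q$ has length
$$d\ge\frac X{N_q}-T\ge\frac X{2N_q}>T.$$
The period therefore meets at most two such bundles. A bundle of length $d$ contains at most $\lceil p/N_q\rceil\le\lceil5Nd/T\rceil\le6Nd/T$ pieces of $\tau_j$. Within the bundle, the sum of truncated lengths equals $d$. By Lemma 7, at most $4+48N\le52N$ of these pieces meet the period. The job thus issues at most $104N$ requests. ∎

Consider any response-time bound that uses only the information listed in Section 2.4 and is safe whenever the other tasks meet their deadlines. Under the conditions of Theorem 3, its value for request counts $104N_{l,q}$ is at least our value for counts $N_{l,q}$. By Theorem 2, no job-counting analysis has this property with any constant in place of $104$.

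## 7 Related Work

The closest work is [1], which builds on [2]. We take from it the model, the key path, the enumeration of the number of key requests, the joint treatment of intra-task and inter-task blocking, and the incremental partitioning scheme.

Linear programs for blocking analysis are due to Brandenburg [8], and were developed for spin locks by Wieder and Brandenburg [7]. Chen et al. [5] applied linear optimization to parallel tasks with individual request lengths, and Jiang et al. [6] analyzed spin locks under global fixed-priority scheduling. To our knowledge, these analyses use periods only to count the requests that overlap a job or a single wait. Theorem 2 applies to every federated analysis of that kind. Our dominance statement, Corollary 1, concerns [1] only, since finer input data may give smaller bounds on other task sets.

Patel et al. [9] combine per-request and per-job limits for sequential tasks. The first term of the minimum in (7) is in the spirit of their work and of the aggregate busy time of Schliecker and Ernst [10]. Nogd et al. [11] go beyond request counts by exploring the schedules of an explicit job set under non-preemptive global scheduling. DPCP-p [12] changes the protocol by executing critical sections remotely. A broad survey is [13].

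Covering time with recurring activities is studied for unit lengths as point patrolling, or pinwheel covering [14]. The principle that fine-scale removals inside a coarse-scale gap cost nothing also underlies the generalized Cantor sets of Badziahin and Velani [15]. We are not aware of an earlier blocking analysis that truncates waits as in (7) and (9).

## 8 Conclusions

We have bounded the response time of federated DAG tasks with non-nested spin locks by discounting competing jobs that fall inside long waits. The bound dominates all three bounds of [1] and improves on job-counting analyses by an unbounded factor. For implicit deadlines, under the conditions of Theorem 3, it is optimal among bounds using the same information, up to a factor $104$ in the request counts. We have not optimized this constant, and a corresponding lower bound for constrained deadlines remains open.
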